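# OPTIMALITY CONDITIONS FOR PARETO PROBLEMS WITH SPARSE GÂTEAUX DIFFERENTIABLE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Lyusternik theorem, and with it the Fritz John conditions, holds for one continuous equality constraint that is only Gâteaux differentiable at the solution, but it can fail for two. We ask for which systems it survives when each equation involves only some of the variables. Suppose that any $m\ge1$ equations together involve more than $m$ variables. We prove that the theorem holds for all systems with a given pattern, independent gradients and nonzero partial derivatives if and only if every subsystem of two or more equations contains two equations that each have a variable of their own. For a prescribed Jacobian of full row rank we obtain exact criteria in two cases: for semialgebraic constraints, if no equation has all its variables vanishing on the kernel; and for all continuous constraints, if they share a variable that does not vanish on the kernel. These two criteria differ already for three equations. The sufficient conditions yield a minimum principle for Pareto problems with a convex set constraint.

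**AMS Subject Classification:** 90C29, 90C46, 49J52

**Key Words:** Pareto problems, minimum principle, Lyusternik theorem, Gâteaux derivative, sparsity pattern

## 1. Introduction

Multiplier rules for equality constraints $h(x)=0$ rest on the Lyusternik inclusion
$$\operatorname{Ker}Dh(x_0)\subset T(H,x_0),\qquad H=h^{-1}(0). \tag{1.1}$$
Classically, $h$ is continuously differentiable with surjective derivative. Halkin [6] showed that continuity near $x_0$ and Fréchet differentiability at $x_0$ are enough.

Later work has weakened the hypotheses on the objective and the inequalities much more than those on the equations. In Blot [2] and Bachir and Lyu [1] the equations remain Fréchet differentiable. In Ye [11] they are Fréchet differentiable or locally Lipschitz. Ekeland's inverse function theorem [4] admits Gâteaux derivatives, but it needs uniformly bounded right inverses on a whole neighborhood.

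Giorgi, Jiménez and Novo [5] prove a minimum principle for Pareto problems under Halkin's hypotheses on $h$. They also show [5, Theorem 2.7] that for a *single* continuous equation a nonzero Gâteaux derivative at $x_0$ gives (1.1), even with the cone of attainable directions. This does not extend to arbitrary systems, because Gâteaux derivatives obey no chain rule.

In most large systems, however, each equation involves few variables. So we ask: *to which sparse systems does that theorem extend?* We have not found this question in the literature. The answer turns out to be combinatorial. It is positive, for instance, for banded systems and for systems whose incidence graph is a forest, under the nondegeneracy assumptions of Theorem 5.1.

Section 2 contains the notation and a category lemma. In Section 3 we prove a Lyusternik theorem and a minimum principle under two linear-algebraic conditions, $(C_1)$ and $(C_2)$. These results contain both Theorem 2.7 and Theorem 3.2(ii) of [5]. In Section 4 the Jacobian is fixed. Under a nondegeneracy assumption, $(C_1)$ alone is necessary and sufficient for semialgebraic systems. If the equations share a variable that does not vanish on the kernel, $(C_1)$ and $(C_2)$ together are necessary and sufficient for continuous systems. Without such a variable they remain sufficient, but $(C_2)$ need not be necessary, and we do not obtain an exact criterion for a single Jacobian. In Section 5 we characterize the patterns that work for all Jacobians of full row rank with that pattern. No shared variable is needed there.

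## 2. Notations and Preliminaries

For $S\subset\{1,\dots,n\}$ we write $x_S=(x_i)_{i\in S}$. The support of a vector is denoted by $\operatorname{supp}$, and $e_i$ is the $i$-th unit vector.

A vector $v$ belongs to the cone of attainable directions $A(X,x_0)$ if, for each neighborhood $O$ of $v$, the set $x_0+tO$ meets $X$ for all small $t>0$. It belongs to the Bouligand cone $T(X,x_0)$ if this happens for arbitrarily small $t>0$. Both cones are closed, and $A(X,x_0)\subset T(X,x_0)$.

We consider the problem
$$\text{(MP)}\qquad \operatorname{Min}\{f(x):\ g(x)\le0,\ h(x)=0,\ x\in Q\},$$
where $f,g,h$ map $\mathbb R^n$ into $\mathbb R^p,\mathbb R^m,\mathbb R^r$. We put $K=\{1,\dots,r\}$ and $J_0=\{j:g_j(x_0)=0\}$. A feasible point $x_0$ is a local weak Pareto minimum if no nearby feasible $x$ satisfies $f_i(x)<f_i(x_0)$ for all $i$.

The Dini derivative of $\varphi$ is $D\varphi(x_0,v)=\lim_{t\to0^+}[\varphi(x_0+tv)-\varphi(x_0)]/t$. As in [5], $\varphi$ is Gâteaux differentiable at $x_0$ if this limit exists for all $v$ and is linear in $v$. It is Hadamard differentiable if, for all $v$, the limit persists when $v$ is replaced by $u\to v$.

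**Definition 2.1.** Let $N\subset V$ be subspaces of $\mathbb R^n$, and let $\varphi:\mathbb R^n\to\mathbb R$ have a Dini derivative $D\varphi(x_0,\cdot)$ that is continuous. Put
$$\Delta(t,u)=[\varphi(x_0+tu)-\varphi(x_0)]/t-D\varphi(x_0,u).$$

(a) $\varphi$ is *$N$-differentiable* at $x_0$ if it is continuous near $x_0$ and, for every $v\in V$, $\Delta(t,u)\to0$ as $t\to0^+$ and $u\to v$ with $u-v\in N$.

(b) A direction $v\in V$ is *regular* for $\varphi$ if $\Delta(t,u)\to0$ as $t\to0^+$ and $u\to v$ in $V$.

(c) $B(\varphi)\subset V/N$ is the image of the set of nonregular directions under the quotient map $\pi$.

**Remark 2.2.** Let $\varphi$ be continuous near $x_0$ and Gâteaux differentiable at $x_0$. Then it is $\{0\}$-differentiable. If it is Fréchet differentiable, it is $N$-differentiable for every $N$. If it depends only on $x_S$, it is $N$-differentiable for $N=\{u\in V:u_S=0\}$. The same holds if it is merely Lipschitz in the variables outside $S$, uniformly near $x_0$.

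The next lemma adapts Osgood's classical category argument for pointwise limits. A related use of that argument is [12, Lemma 3.6].

**Lemma 2.3.** *If $\varphi$ is $N$-differentiable at $x_0$, then $B(\varphi)$ is meager. Consequently, if $W\subset V$ is a subspace with $W+N=V$ and $a\in V$, then $\pi(u+a)\notin B(\varphi)$ for all $u\in W$ outside a meager subset of $W$.*

*Proof.* Identify $V/N$ with a complement $Y$ of $N$ in $V$. For positive integers $i,j$, let $F_{ij}$ consist of the $y\in Y$ with $\|y\|\le i$ such that
$$|\Delta(t,y+z)|\le1/i\quad\text{whenever } z\in N,\ \|z\|\le i,\ 0<t\le1/j.$$
For each $i$ we use only those $j$ for which $\varphi$ is continuous on a neighborhood of the closed ball of radius $2i/j$ about $x_0$. Then $F_{ij}$ is closed. By Definition 2.1(a) and the compactness of the ball of $N$, these sets cover $\{y\in Y:\|y\|\le i\}$.

The union of the boundaries of all the $F_{ij}$ is meager in $Y$. A point $y$ outside this union lies, for every $i>\|y\|$, in the interior of some $F_{ij}$. Hence every direction in $y+N$ is regular.

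The last assertion holds because preimages of meager sets under surjective affine maps are meager. □

We shall use two known results.

- *The Poincaré–Miranda theorem* [8]. A continuous map from $\prod_k[-\varepsilon_k,\varepsilon_k]$ to $\mathbb R^r$ has a zero if, for each $k$, its $k$-th component is positive on one of the faces $s_k=\pm\varepsilon_k$ and negative on the other.
- *Dimension of definable sets* [3, Chapter 4]. Here *definable* means definable in an o-minimal expansion of the real field; semialgebraic sets are examples. A definable subset of $\mathbb R^d$ has empty interior exactly when its dimension is less than $d$. A nonempty definable set $X$ satisfies $\dim(\operatorname{cl}X\setminus X)<\dim X$.

## 3. Fritz John and Kuhn-Tucker Conditions with a Convex Set Constraint

In this section $Q$ is convex, $x_0\in H\cap Q$ and $V=\operatorname{lin}(Q-x_0)$. The map $h$ is Gâteaux differentiable at $x_0$, and its derivative $L$ has rows $L_k$. Each $h_k$ is $N_k$-differentiable at $x_0$ for some subspace $N_k\subset V$, with quotient map $\pi_k:V\to V/N_k$. Consider the following conditions.

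$(R_1)$ $\ L(\operatorname{cone}(Q-x_0))=\mathbb R^r$.

$(C_1)$ $\ N_k+(V\cap\operatorname{Ker}L)=V\cap\operatorname{Ker}L_k$ for every $k\in K$.

$(C_2)$ After a renumbering of the equations, there are $w_1,\dots,w_r\in V$ with $L_kw_k=1$ and $w_k\in N_l$ for all $l<k$.

The first is an equivalent form of the regularity condition $(R_1)$ of [5]. Define
$$U_k^\pm=\Big\{u\in V:\ \liminf_{t\to0^+,\ V\ni u'\to u}\ \pm h_k(x_0+tu')/t>0\Big\}.$$
The set $U_k^\pm$ is open in $V$. It contains every direction $u$ that is regular for $h_k$ and has $\pm L_ku>0$. On any compact subset of $U_k^\pm$ we have $\pm h_k(x_0+tu)>0$ for all small $t$.

We call a box $\{u+\sum_ks_kw_k:|s_k|\le\varepsilon_k\}\subset V$ *admissible* if, for each $k$, its face $s_k=\pm\varepsilon_k$ lies in $U_k^\pm$.

**Lemma 3.1.** *Assume $L(V)=\mathbb R^r$ and $(C_1)$. Assume also that $(C_2)$ holds or that $h$ is definable. Then every open subset $O$ of $V$ that meets $\operatorname{Ker}L$ contains an admissible box.*

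*Proof.* Put $E_j=V\cap\operatorname{Ker}L_1\cap\dots\cap\operatorname{Ker}L_j$ and $E_0=V$.

*Case 1: $(C_2)$ holds.* By $(C_1)$, $N_l\subset\operatorname{Ker}L_l$. Thus $E_{j-1}$ contains $E_r+\mathbb Rw_j$, and $(C_1)$ gives
$$E_{j-1}+N_j=V. \tag{3.1}$$

We choose $\varepsilon_r,\dots,\varepsilon_1$ in this order, together with open sets $O_j\subset V$ meeting $E_j$. Start with $O_r=O$.

Suppose that $O_j$ and the $\varepsilon_l$ with $l>j$ have been chosen, and take $v_j\in O_j\cap E_j$. The set $P_j=\sum_{l>j}[-\varepsilon_l,\varepsilon_l]w_l$ is a compact subset of $N_j$. Choose $\varepsilon_j>0$ with $v_j+[-\varepsilon_j,\varepsilon_j]w_j\subset O_j$, and let
$$O_{j-1}=\{u\in V:\ u+[-\varepsilon_j,\varepsilon_j]w_j\subset O_j,\quad u\pm\varepsilon_jw_j+P_j\subset U_j^\pm\}.$$
This set is open, by compactness.

Every $u\in E_{j-1}$ close to $v_j$ satisfies the first requirement, and also $\pm L_j(u\pm\varepsilon_jw_j)>0$. By (3.1) and Lemma 2.3, we can take such a $u$ with both points $\pi_j(u\pm\varepsilon_jw_j)$ outside $B(h_j)$. Then $u\pm\varepsilon_jw_j+N_j\subset U_j^\pm$. Hence $O_{j-1}$ meets $E_{j-1}$.

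Finally take $u\in O_0$. If $|s_l|\le\varepsilon_l$ for all $l$, then $u+\sum_{l\le j}s_lw_l\in O_j$ for every $j$, by induction. So the box centered at $u$ lies in $O$. Its face $s_j=\pm\varepsilon_j$ lies in $U_j^\pm$, by the definition of $O_{j-1}$.

*Case 2: $h$ is definable.* By $(C_1)$, $\Pi_k=\pi_k(E_r)$ is a hyperplane of $V/N_k$, namely the kernel of the form induced by $L_k$. The set $B_k=B(h_k)\setminus\Pi_k$ is definable and meager, so its dimension is at most $\dim\Pi_k$.

Now $\Pi_k\cap\operatorname{cl}B_k$ is contained in $\operatorname{cl}B_k\setminus B_k$. It is therefore empty or of dimension less than $\dim\Pi_k$, and so it is nowhere dense in $\Pi_k$. Hence some $u\in O\cap E_r$ satisfies $\pi_ku\notin\operatorname{cl}B_k$ for all $k$.

Choose $w_k\in V$ with $L_lw_k=\delta_{lk}$. For small $\varepsilon$, the box $u+\sum_k[-\varepsilon,\varepsilon]w_k$ lies in $O$, and its image under $\pi_k$ misses $B_k$. On the face $s_k=\pm\varepsilon$ we have $L_k=\pm\varepsilon$. So this face consists of directions regular for $h_k$, and it lies in $U_k^\pm$. □

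**Theorem 3.2.** *Assume $(R_1)$ and $(C_1)$. If $(C_2)$ holds or $h$ is definable, then*
$$\operatorname{Ker}L\cap T(Q,x_0)\subset A(H\cap Q,x_0).$$

*Proof.* Let $C=\operatorname{ri}\operatorname{cone}(Q-x_0)$, an open subset of $V$. By $(R_1)$ and [10, Theorem 6.6], $L(C)=\mathbb R^r$. Hence $C\cap\operatorname{Ker}L$ is nonempty, and therefore dense in $\operatorname{Ker}L\cap T(Q,x_0)$. It suffices to treat $v\in C\cap\operatorname{Ker}L$.

The convex hull of finitely many vectors of $\operatorname{cone}(Q-x_0)$ is a neighborhood of $v$ in $V$. So every sufficiently small open neighborhood $O$ of $v$ in $V$ satisfies $x_0+tO\subset Q$ for all small $t$.

Take an admissible box in $O$. For all small $t$, the Poincaré–Miranda theorem gives a zero of $u\mapsto h(x_0+tu)$ in this box. Thus $v\in A(H\cap Q,x_0)$. □

**Theorem 3.3.** *Let $x_0$ be a local weak Pareto minimum of* (MP), *and assume the following.*

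*(a) If $(R_1)$ holds, then so do the other hypotheses of Theorem 3.2.*

*(b) The functions $g_j$, $j\notin J_0$, are continuous at $x_0$.*

*(c) Each $f_i$ and each $g_j$, $j\in J_0$, has a convex Dini derivative at $x_0$. Each is either Hadamard differentiable at $x_0$, or $N$-differentiable at $x_0$ for some $N$, depending on the function, with $N+(V\cap\operatorname{Ker}L)=V$.*

*Then there is $(\lambda,\mu,\nu)\ne0$ with $(\lambda,\mu)\ge0$ such that*
$$\sum_{i=1}^p\lambda_iDf_i(x_0,v)+\sum_{j\in J_0}\mu_jDg_j(x_0,v)+\nu Lv\ge0\qquad\forall v\in T(Q,x_0). \tag{3.2}$$
*Moreover, $\lambda\neq0$ if $(R_1)$ holds and some $v\in(Q-x_0)\cap\operatorname{Ker}L$ has $Dg_j(x_0,v)<0$ for all $j\in J_0$.*

*Proof.* If $(R_1)$ fails, some $\nu\ne0$ is nonnegative on the convex cone $L(\operatorname{cone}(Q-x_0))$, and we take $(\lambda,\mu)=0$.

Assume $(R_1)$. We claim that the system
$$Df_i(x_0,v)<0\ \ (1\le i\le p),\quad Dg_j(x_0,v)<0\ \ (j\in J_0),\quad Lv=0,\quad v\in T(Q,x_0)$$
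has no solution. Otherwise its solutions in the set $C$ of the previous proof form a nonempty open subset of $V\cap\operatorname{Ker}L$. By (c) and Lemma 2.3, one of them, $v$, is regular for all the $f_i$ and all the $g_j$, $j\in J_0$. Theorem 3.2 provides points $x_0+tu_t\in H\cap Q$ with $u_t\to v$ in $V$. For small $t$ these points are feasible and decrease every $f_i$, which is a contradiction.

Consequently the convex set
$$\{(Df(x_0,v)+a,\ Dg_{J_0}(x_0,v)+b,\ Lv):\ v\in T(Q,x_0),\ a>0,\ b>0\}$$
omits the origin. Some nonzero functional $(\lambda,\mu,\nu)$ is nonnegative on it. This gives $(\lambda,\mu)\ge0$ and (3.2).

For the last assertion, suppose $\lambda=0$. Evaluating (3.2) at the given $v$ yields $\mu=0$. Then $(R_1)$ yields $\nu=0$, which is impossible. □

**Remark 3.4.** If $h$ is Fréchet differentiable at $x_0$, take $N_k=V\cap\operatorname{Ker}L_k$. Then $(R_1)$ implies $(C_1)$ and $(C_2)$, and we recover [5, Theorem 3.2(ii)] in minimum principle form. If $r=1$, then $(R_1)$ implies both conditions with $N_1=\{0\}$. Taking $Q=\mathbb R^n$ in Theorem 3.2 then gives [5, Theorem 2.7].

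## 4. Fritz John Conditions with a Prescribed Jacobian

From now on $Q=\mathbb R^n$ and $x_0=0$. A *pattern* is a family $\mathcal S=(S_k)_{k\in K}$ of subsets of $\{1,\dots,n\}$. Let $L$ be an $r\times n$ matrix of rank $r$ with $\operatorname{supp}L_k\subset S_k$.

A *system of type $(\mathcal S,L)$* is a continuous map $h:\mathbb R^n\to\mathbb R^r$ with $h(0)=0$ and Gâteaux derivative $L$ at $0$, such that each $h_k$ depends only on $x_{S_k}$. It has the *Lyusternik property* if $\operatorname{Ker}L\subset T(H,0)$.

We take $N_k=\{u:u_{S_k}=0\}$. The conditions of Section 3 then read as follows.

$(C_1)$ For every $k$, the only vectors of the row space of $L$ supported in $S_k$ are the multiples of $L_k$.

$(C_2)$ Every nonempty $M\subset K$ contains a $k$ with $\operatorname{supp}L_k\not\subset\bigcup_{l\in M\setminus\{k\}}S_l$.

The first form follows by taking orthogonal complements. For the second, given a numbering, let $k$ be the last element of $M$. Conversely, build the numbering from the last equation backwards.

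Our first lemma shows that the results below also characterize the validity of the Fritz John conditions.

**Lemma 4.1.** *A system $h$ has the Lyusternik property if and only if the following holds. For every $p$ and every linear $f:\mathbb R^n\to\mathbb R^p$ having a local weak Pareto minimum on $H$ at $0$, there is $(\lambda,\nu)\neq0$ with $\lambda\ge0$ and $\lambda f+\nu L=0$.*

*Proof.* The property rules out any $v\in\operatorname{Ker}L$ with $f(v)<0$. Separation then gives the multipliers, as in Theorem 3.3.

Conversely, let $v\in\operatorname{Ker}L\setminus T(H,0)$. Since $T(H,0)$ is a closed cone, there is a linear $f$ with $f(v)<0$ whose cone $\{f\le0\}$ meets $T(H,0)$ only at $0$. Then $0$ is a local weak Pareto minimum of $f$ on $H$. Evaluating $\lambda f+\nu L=0$ at $v$ gives $\lambda=0$, and hence $\nu=0$. □

**Lemma 4.2.** *Let $b=\sum_{l\ne k}c_lL_l$ be supported in $S_k$. Let $v\in\operatorname{Ker}L$ satisfy $v_{S_k}\ne0$, and $c_lv_{S_l}\ne0$ for some $l\ne k$. Then $v\notin T(H,0)$ for some semialgebraic system of type $(\mathcal S,L)$.*

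*Proof.* For $l\neq k$ put $h_l(x)=L_lx-c_l\|x_{S_l}\|^2$. At the common zeros of these functions,
$$bx=q(x):=\sum_{l\ne k}c_l^2\|x_{S_l}\|^2.$$
Let $\kappa=q(v)/\|v_{S_k}\|^2>0$. Let $\chi:\mathbb R\to[0,1]$ be continuous and piecewise linear, equal to $1$ near $\kappa$ and to $0$ outside $[\kappa/2,2\kappa]$. Set $h_k(x)=0$ if $x_{S_k}=0$, and otherwise
$$h_k(x)=(1-\chi(s))L_kx+\chi(s)\|x_{S_k}\|,\qquad s=bx/\|x_{S_k}\|^2.$$

This function is continuous and semialgebraic, and it depends only on $x_{S_k}$. Along a ray approaching the origin, either $s=0$ or $|s|\to\infty$. So $h_k=L_k$ on an initial segment of each ray, and $h$ is of type $(\mathcal S,L)$.

Suppose $x^j\in H$, $t_j\to0^+$ and $x^j/t_j\to v$. Then $s(x^j)=q(x^j)/\|x^j_{S_k}\|^2\to\kappa$. So $h_k(x^j)>0$ for large $j$, a contradiction. □

**Theorem 4.3.** *Suppose that some $v\in\operatorname{Ker}L$ has $v_{S_k}\neq0$ for every $k$. Then all semialgebraic systems of type $(\mathcal S,L)$ have the Lyusternik property if and only if $(C_1)$ holds. The same is true for definable systems.*

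*Proof.* Sufficiency is Theorem 3.2. If $(C_1)$ fails for $k$, then a nontrivial combination of the other rows is supported in $S_k$, and Lemma 4.2 applies. □

For continuous systems there is a second obstruction. Its construction uses grids of cubes with staggered gaps, a device from dimension theory (see, for example, Ostrand [9]). Here we use all dyadic scales at once.

**Lemma 4.4.** *Let $\emptyset\neq M\subset K$. Let $S'_k$, $k\in M$, be nonempty finite sets such that each element of each $S'_k$ belongs to another $S'_l$. Let $a_k$ be an affine function on $\mathbb R^{S'_k}$. Then there are continuous functions $\theta_k:(0,\infty)\times\mathbb R^{S'_k}\to[-1,1]$ with these properties:*

*(i) if $a_k(y)\ne0$, then $\theta_k(t,y)=\operatorname{sign}a_k(y)$ for all small $t$;*

*(ii) the functions $\theta_k(t,y_{S'_k})$, $k\in M$, have no common zero $(t,y)$.*

*Proof.* A dyadic cube of level $\ell\ge0$ is a product of intervals $[2^{-\ell}j,2^{-\ell}(j+1))$, $j\in\mathbb Z$. Let $\mathcal D_k$ be the family of maximal dyadic cubes contained in the open set $\{a_k>0\}$. These cubes partition that set. Write $\ell(D)$ for the level of $D$, and put
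$$\sigma_k(t,y)=\max\Big\{-t,\ \sup_{D\in\mathcal D_k}\big[\operatorname{dist}(y,D^c)-(r\ell(D)+k)t\big]\Big\}.$$
Locally in $(t,y)$, only finitely many terms can exceed $-t$, so $\sigma_k$ is continuous. With $\mathbf 1=(1,\dots,1)$, define
$$\theta_k(t,y)=\min\{1,\ \sigma_k(t,y+\sqrt t\,\mathbf 1)/t\}.$$

(i) If $a_k(y)<0$, then for small $t$ the point $y+\sqrt t\,\mathbf 1$ lies in no cube of $\mathcal D_k$, and $\theta_k=-1$. If $a_k(y)>0$, then $y$ lies in some $D\in\mathcal D_k$. For small $t$ we have $\operatorname{dist}(y+\sqrt t\,\mathbf 1,D^c)\ge\sqrt t$, and so $\theta_k=1$.

(ii) Suppose that $(t,y)$ is a common zero, and let $z=y+\sqrt t\,\mathbf 1$. For each $k\in M$ there is a cube $D_k$, of level $\ell_k$, with
$$\operatorname{dist}(z_{S'_k},D_k^c)=m_kt,\qquad m_k=r\ell_k+k.$$
The integers $m_k$ are positive and distinct, and $m_k<m_l$ implies $\ell_k\le\ell_l$.

Choose $k$ with the least $m_k$. Some $i\in S'_k$ satisfies $\operatorname{dist}(z_i,2^{-\ell_k}\mathbb Z)=m_kt$. This $i$ belongs to $S'_l$ for some $l\ne k$. Since $2^{-\ell_k}\mathbb Z\subset2^{-\ell_l}\mathbb Z$,
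$$m_lt\le\operatorname{dist}(z_i,2^{-\ell_l}\mathbb Z)\le\operatorname{dist}(z_i,2^{-\ell_k}\mathbb Z)=m_kt.$$
This contradicts the choice of $k$. □

**Theorem 4.5.** *Suppose that there are an index $\tau\in\bigcap_kS_k$ and a vector $v\in\operatorname{Ker}L$ with $v_\tau\ne0$. Then all systems of type $(\mathcal S,L)$ have the Lyusternik property if and only if $(C_1)$ and $(C_2)$ hold.*

*Proof.* Sufficiency is Theorem 3.2, and the necessity of $(C_1)$ follows from Theorem 4.3.

Let $(C_2)$ fail for $M$, and normalize $v_\tau=1$. For $k\in M$ put
$$S'_k=\Big(S_k\cap\bigcup_{l\in M\setminus\{k\}}S_l\Big)\setminus\{\tau\}.$$
Then $\operatorname{supp}L_k\subset S'_k\cup\{\tau\}$. The set $S'_k$ is nonempty, because $L_k\neq0$, $L_kv=0$ and $v_\tau=1$. Each of its elements belongs to another $S'_l$.

Let $a_k(y)$ be the value of $L_k$ at $x_\tau=1$, $x_{S'_k}=y$, and take $\theta_k$ from Lemma 4.4. Let $\chi_k:\mathbb R^{S'_k}\to[0,1]$ be continuous, with compact support, and equal to $1$ near $v_{S'_k}$. For $k\in M$ and $t=x_\tau>0$, define
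$$h_k(x)=(1-\chi_k(y))L_kx+\chi_k(y)\,(|L_kx|+t^2)\,\theta_k(t,y),\qquad y=x_{S'_k}/t.$$
Set $h_k(x)=L_kx$ if $x_\tau\le0$ or $k\notin M$.

On the support of $\chi_k$ we have $|L_kx|=t|a_k(y)|\le ct$ for a constant $c$. Thus $h_k-L_k=O(t)$ uniformly as $t\to0^+$, and $h_k$ is continuous. It depends only on $x_{S_k}$.

Along a ray $x=su$ with $u_\tau>0$, the point $y$ is constant. By Lemma 4.4(i),
$$(|L_ku|+su_\tau^2)\,\theta_k(su_\tau,y)\to L_ku\qquad(s\to0^+),$$
and this also holds when $L_ku=0$. Hence $h$ is of type $(\mathcal S,L)$.

If $x_\tau>0$ and $x/x_\tau$ is close to $v$, then all the $\chi_k$ equal $1$, and $h(x)\neq0$ by Lemma 4.4(ii). Therefore $v\notin T(H,0)$. □

For $r\le2$, condition $(C_1)$ implies $(C_2)$. For three equations the criteria of Theorems 4.3 and 4.5 differ.

**Example 4.6.** Take seven variables $t$ and $\xi_k,\eta_k$, with $k$ read modulo $3$. Let the $k$-th equation depend on $t,\xi_k,\eta_k,\xi_{k+1},\eta_{k-1}$, and let $L_k=\xi_k-\eta_k$.

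The other two rows contain $\eta_{k+1}$ and $\xi_{k-1}$ respectively, and these variables are absent from the $k$-th equation. So $(C_1)$ holds. Every variable occurs in at least two equations, so $(C_2)$ fails. Thus the Lyusternik property holds for every semialgebraic system of this type, but fails for some continuous one.

The shared variable cannot be omitted from Theorem 4.5.

**Example 4.7.** Write the points of $\mathbb R^8$ as $(u,u')$, with $u=(x,y,p,q)$ and $u'=(x',y',p',q')$. Let
$$L_1=x+y-p,\quad L_2=x-y-q,\quad L_3=x'+y'-p',\quad L_4=x'-y'-q',$$
$$L_5=p+q+p'+q',$$
and $S_k=\operatorname{supp}L_k$. Every variable occurs twice, so $(C_2)$ fails. Nevertheless, every system of this type has the Lyusternik property.

Indeed, the first four equations satisfy $(C_1)$ and $(C_2)$. The kernel $W$ of their derivative satisfies $W+N_5=\mathbb R^8$. For $|s|<1$, the linear automorphism $\Phi_s(u,u')=(u,(1+s)u')$ preserves $W$ and the sets $U_k^\pm$, $k\le4$.

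Take $v\in\operatorname{Ker}L$ at which $p'+q'>0$, and an open neighborhood $O$ of $v$. Choose $\varepsilon\in(0,1)$ with $\Phi_sv\in O$ for $|s|\le\varepsilon$. Since $\pm L_5\Phi_{\pm\varepsilon}v>0$, Lemma 2.3 shows that the open set
$$\{z:\ \Phi_sz\in O\text{ for }|s|\le\varepsilon,\quad \Phi_{\pm\varepsilon}z\in U_5^\pm\}$$
meets $W$. By Lemma 3.1, it contains a box that is admissible for the first four equations.

Apply the Poincaré–Miranda theorem to $(z,s)\mapsto h(t\Phi_sz)$ on the product of this box with $[-\varepsilon,\varepsilon]$. It gives $v\in A(H,0)$. The case $p'+q'<0$ is symmetric, and such vectors $v$ are dense in $\operatorname{Ker}L$.

If all five equations may also depend on a ninth variable, with zero partial derivatives, then by Theorem 4.5 the property is lost.

## 5. Fritz John Conditions with a Prescribed Pattern

We call a matrix $L$ *exact* for $\mathcal S$ if $\operatorname{supp}L_k=S_k$ for all $k$. An equation $k\in M$ is a *leaf* of $M\subset K$ if some element of $S_k$ lies in no $S_l$ with $l\in M\setminus\{k\}$. We assume that
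$$\Big|\bigcup_{k\in M}S_k\Big|>|M|\qquad\text{for every nonempty }M\subset K. \tag{5.1}$$

This is only a normalization. Suppose that $L$ has rank $r$ and (5.1) fails for $M$. Then equality holds, and the variables of $M$ vanish on $\operatorname{Ker}L$. Set them to zero and delete the equations of $M$. Every system restricts to a system of the smaller type, and every system of the smaller type extends by linear terms. So the Lyusternik property holds for all systems of one type exactly when it does for all systems of the other.

Hershkowitz and Schneider [7] showed that the patterns forcing full row rank are those containing a triangular block of full size. This amounts to having one leaf in every subsystem. The Lyusternik theorem requires two.

**Theorem 5.1.** *Under (5.1), the following are equivalent.*

*(i) Every $M\subset K$ with $|M|\ge2$ has at least two leaves.*

*(ii) For every exact $L$ of rank $r$, every system of type $(\mathcal S,L)$ satisfies $\operatorname{Ker}L\subset A(H,0)$.*

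*(iii) For every exact $L$ of rank $r$, every semialgebraic system of type $(\mathcal S,L)$ has the Lyusternik property.*

*Proof.* (i) ⇒ (ii). Every nonempty $M$ has a leaf, which gives $(C_2)$.

Let $b=\sum_{l\in M}c_lL_l$, where $M\neq\emptyset$, $k\notin M$ and all $c_l\ne0$. The set $M\cup\{k\}$ has a leaf other than $k$. The variable belonging only to that leaf lies in $\operatorname{supp}b\setminus S_k$. This proves $(C_1)$, and Theorem 3.2 applies.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). We proceed in three steps.

*Step 1. If $L$ is exact and of rank $r$, then no coordinate vanishes identically on $\operatorname{Ker}L$.*

Let $F$ be the set of indices of such coordinates. Equivalently, $i\in F$ when $e_i$ lies in the row space of $L$. Suppose $F\ne\emptyset$. Put
$$K_0=\{k:S_k\subset F\},\qquad R_0=\operatorname{lin}\{L_k:k\in K_0\}.$$
By (5.1), $\dim R_0<|F|$. So $e_j\notin R_0$ for some $j\in F$.

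Write $e_j=a+b$, where $a\in R_0$ and $b$ is a combination of rows outside $K_0$. Then $b\notin R_0$ and $\operatorname{supp}b\subset F$. Hence some $i\in\operatorname{supp}b$ has $e_i\notin R_0$. This $i$ lies in $F\cap S_k$ for some $k\notin K_0$.

Now write $e_i=\sum_lc_lL_l$. We claim that $c_l\neq0$ for some $l\notin K_0\cup\{k\}$. Otherwise $c_k\ne0$, and then $S_k=\operatorname{supp}L_k\subset F$, contrary to $k\notin K_0$.

The combination $\sum_{l\ne k}c_lL_l=e_i-c_kL_k$ is supported in $S_k$. Choose $v\in\operatorname{Ker}L$ with all coordinates outside $F$ nonzero. Then $v_{S_l}\neq0$ for all $l\notin K_0$, and Lemma 4.2 contradicts (iii).

*Step 2. Every exact matrix has rank $r$ and satisfies $(C_1)$.*

By (5.1) and Hall's marriage theorem, a generic exact matrix has rank $r$. By Step 1, each column of an exact matrix of rank $r$ is a combination of the other columns. Replacing one column therefore keeps the rank equal to $r$.

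Any exact matrix can be reached by successive column replacements through exact matrices. So all of them have rank $r$. Step 1 and Theorem 4.3 now give $(C_1)$.

*Step 3.* Suppose that $|M|\ge2$ and that $M$ has at most one leaf. Let $k$ be that leaf, or any element of $M$ if there is none.

Every variable outside $S_k$ that occurs in an equation of $M\setminus\{k\}$ occurs in at least two of them. So we can choose an exact $L$ whose entries in each such column sum to zero over $M\setminus\{k\}$. Then $\sum_{l\in M\setminus\{k\}}L_l$ is supported in $S_k$. By Step 2 the rows are independent, so this vector is not a multiple of $L_k$. This contradicts $(C_1)$. □

**Remark 5.2.** Condition (i) can be checked in polynomial time. For each $k$, delete the $k$-th equation and its variables, and then remove leaves one at a time. The condition holds exactly when this always exhausts the equations.

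It holds if the $S_k$ are intervals with strictly increasing left and right endpoints, because the first and last equations of any subsystem are leaves. This covers scalar difference equations $h_k(x_k,\dots,x_{k+d})=0$ of any order $d\ge1$. It also holds if the bipartite graph joining equations to their variables is a forest and every $|S_k|\ge2$.

For such systems, with nonzero partial derivatives, continuity and Gâteaux differentiability at the single point $x_0$ are all that Theorem 3.3, with $Q=\mathbb R^n$, requires of the equality constraints.

## References

[1] M. Bachir, R. Lyu, Multiplier rules for Dini-derivatives in a topological vector space, arXiv:2305.06765 (2023).

[2] J. Blot, On the multiplier rules, arXiv:1409.2087 (2014).

[3] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge (1998).

[4] I. Ekeland, An inverse function theorem in Fréchet spaces, *Ann. Inst. H. Poincaré Anal. Non Linéaire*, **28** (2011), 91-105.

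[5] G. Giorgi, B. Jiménez, V. Novo, Minimum principle-type optimality conditions for Pareto problems, *Int. J. Pure Appl. Math.*, **10**, No. 1 (2004), 49-66.

[6] H. Halkin, Implicit functions and optimization problems without continuous differentiability of the data, *SIAM J. Control*, **12**, No. 2 (1974), 229-236.

[7] D. Hershkowitz, H. Schneider, Ranks of zero patterns and sign patterns, *Linear and Multilinear Algebra*, **34** (1993), 3-19.

[8] C. Miranda, Un'osservazione su un teorema di Brouwer, *Boll. Un. Mat. Ital. (2)*, **3** (1940), 5-7.

[9] P.A. Ostrand, Dimension of metric spaces and Hilbert's problem 13, *Bull. Amer. Math. Soc.*, **71** (1965), 619-622.

[10] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton (1970).

[11] J.J. Ye, Multiplier rules under mixed assumptions of differentiability and Lipschitz continuity, *SIAM J. Control Optim.*, **39**, No. 5 (2001), 1441-1460.

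[12] L. Zajíček, Hadamard differentiability via Gâteaux differentiability, *Proc. Amer. Math. Soc.*, **143** (2015), 279-288; arXiv:1210.4715.
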